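# Exactly Optimal Age of Information for Pull-Based Monitoring with Processing and Cost of Actuation Error Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination monitors a finite irreducible Markov source over a memoryless lossy channel. In each slot it requests nothing, a raw sample, or a more reliable processed sample. It minimizes the average age of information (AoI) under bounds on transmission cost and on the cost of actuation error (CAE). For two-state sources, Pomaje et al. state that a stationary randomized policy is within a factor of two of the optimum. We show that this guarantee needs additional hypotheses, and we replace it by exact optimality: whenever the optimum is finite, it is attained by mixing at most four deterministic schedules. Each schedule has at most two thresholds if the source is nonnegatively correlated, and otherwise at most eight, with odd and even elapsed times treated separately. Both counts are tight. For $M$-state sources with real eigenvalues, $M+2$ schedules with $O(M)$ thresholds per parity suffice. No such bound holds for general three-state sources. For fixed $M$, given real eigenvalues and a known feasibility margin, a feasible $\varepsilon$-optimal policy can be computed with a number of real arithmetic operations polylogarithmic in $1/\varepsilon$ and in the scale of the parameters.

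**Index Terms.** Age of information, cost of actuation error, threshold policy, constrained Markov decision process.

## I. Introduction

A remote controller needs information that is recent and that leads to correct actions. AoI measures the first requirement [2]. CAE measures the second by pricing each pair of true and estimated states [3]. Pomaje, Jayanth S., Bhat and Pappas [1] minimize AoI for a two-state Markov source under constraints on CAE and transmission cost. Adapting an argument of Kadota, Sinha and Modiano [4], they state that the best stationary randomized policy (SRP) is within a factor of two of the optimum. They leave tighter bounds, adaptive policies and multi-state sources open.

Threshold policies are known to be optimal in several related problems. These include AoI minimization with a transmission budget [5], with separate sensing and transmission energies [6], and with energy and distortion requirements [7]. Switching policies are optimal in a model where the sensor sees the estimation error of a Markov source [8]. In [1], the destination decides without seeing that error. Exact error formulas for randomized policies appear in [9], [10].

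The closest structural results concern such pull-based systems. State-dependent sampling intervals are optimized in [11] and, for the age of incorrect information over an error-free channel, in [12]. Chen, Liew and Shao [13] obtain belief thresholds for binary sources, including oscillating ones, over reliable channels. Zanni, Assaad and Soleymani [14] treat a discounted problem. They find optimal waiting times for reliable links, and use truncation and a policy with a certified gap for unreliable links.

With losses, one waiting time per state is not enough, because an action must be chosen after every possible run of failures. The expected CAE need not be monotone along such a run, and the optimal action need not be monotone either. We determine how complicated it can be.

### A. Contributions

- We show that SRPs have no constant approximation ratio in the model of [1]. They can also all be infeasible when the problem is feasible (Proposition 2).
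- Whenever the optimum is finite, we attain it with at most $M+2$ schedules. We bound their thresholds for every two-state source, and for every source whose transition matrix has a power with nonnegative real spectrum (Theorem 6).
- We prove that the two-state threshold counts are exact, that linear growth in $M$ is necessary, and that the spectral hypothesis cannot be dropped (Theorem 7).
- For real spectra and a known feasibility margin, we compute a feasible $\varepsilon$-optimal policy without enumerating ages (Theorem 8).

Several tools are standard: the reduction to the last sample and the elapsed time [13], [14], Lagrangian mixtures [15], counting sign changes by Rolle's argument [16], and the ellipsoid method [17]. To our knowledge, the threshold bounds for this problem, their tightness and the resulting algorithm are new.

Section II gives the model and Section III the results. Section IV solves the numerical instance of [1], and Section V concludes.

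## II. The System Model

We use the model of [1], allowing any number $M\ge2$ of states.

### A. Source Model

The source $X(n)$ is an irreducible Markov chain on $\{0,\dots,M-1\}$ with transition matrix $P$ and stationary law $\pi$. We write $e_i$ for the $i$th unit row vector. For $M=2$, the second eigenvalue is $\lambda=1-P_{01}-P_{10}$.

### B. Actions and Channel Model

In each slot the destination chooses no sample (NS), a raw sample (SR) or a processed sample (SP). We order these as $\mathrm{NS}<\mathrm{SR}<\mathrm{SP}$. Action $a$ delivers $X(n)$ within the slot with probability $s_a$, where
$$0=s_{\rm NS}<s_{\rm SR}=\mu<s_{\rm SP}=\nu\le1 .$$
The channel is i.i.d., independent of the source, and not observed in advance.

The cost $C(n)$ equals $c_a$ when action $a$ is used. After subtracting the idle cost as in [1, Remark 1], we have $c_{\rm NS}=0$ and $c_{\rm SR},c_{\rm SP}\ge0$. A policy may use private randomness and all past actions, delivery outcomes and delivered samples.

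### C. Cost of Actuation Error and Age of Information

At the end of slot $n$, let $\hat X(n)$ be the last delivered sample and $K(n)$ the number of slots since its delivery. The system starts with a delivery in slot $0$. The CAE and AoI are
$$\Delta(n)=\delta_{X(n),\hat X(n)},\qquad A(n+1)=w_{\hat X(n)}+K(n),$$
where $w_i\ge0$, and $\delta_{ii}\le0\le\delta_{ij}$ for $i\ne j$. We put $\bar A=\limsup_N\frac1N\sum_{n=1}^N\mathbb E[A(n)]$ and define $\bar C$ and $\bar\Delta$ in the same way.

## III. Optimization Analysis

### A. Optimization Problem

The general problem of [1], over all policies, is
$$\mathrm{OPT}^\star=\inf\{\bar A:\ \bar C\le c_0,\ \bar\Delta\le d_0\}.\tag{1}$$
An SRP draws its actions i.i.d. across slots. Let $\mathrm{OPT}^\star_{\mathsf R}$ be the infimum in (1) over SRPs.

### B. Real-Time Expected CAE

**Lemma 1.** *Under any policy, given a history through slot $n$ with $(\hat X(n),K(n))=(i,k)$, the law of $X(n)$ is $e_iP^k$. The conditional expected CAE is therefore*
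$$D_i(k)=\sum_j(P^k)_{ij}\,\delta_{ji}.$$
*For $M=2$, an SRP with per-slot delivery probability $\psi>0$ has*
$$\bar A=\frac1\psi-1+\sum_i\pi_iw_i,\qquad \bar\Delta=\zeta+\frac{\xi\psi}{1-\lambda(1-\psi)},\tag{2}$$
*where $\zeta=\sum_{i,j}\pi_i\pi_j\delta_{ij}$ and $\xi=\pi_0\pi_1\sum_{i,j}(-1)^{i+j}\delta_{ij}\le0$.*

This lemma is standard; compare [9], [10], [14]. It has the following consequence.

**Proposition 2.** *Let $M=2$.*

*(a) The ratio $\mathrm{OPT}^\star_{\mathsf R}/\mathrm{OPT}^\star$ is unbounded, even for i.i.d. sources and inactive constraints.*

*(b) There is an instance with $w_0=w_1=1$ and $\mathrm{OPT}^\star<\infty$ in which no SRP is feasible.*

*Proof.* Both statements are proved in Appendix A. ∎

**Remark 1.** Thus [1, Theorem 4] does not hold for every instance. Its CAE formula $\zeta+\xi\psi$ is the case $\lambda=0$ of (2). Its AoI lower bound treats a delivered sample as independent of the next inter-delivery time, which adaptive policies violate. The factor two does survive if $w_0=w_1\ge1$ and an SRP with $\psi>0$ is feasible. In that case the throughput bound of [1] is valid, and by (2) the affordable SRP with the largest $\psi$ is feasible.

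### C. Mixed Schedule Policies (MSPs)

A *schedule* $\sigma$ prescribes an action $\sigma(k)$ for the $k$th slot after a delivery, $k\ge1$, and is followed until the next delivery. A *threshold modulo $m$* is an index $k\ge1$ with $\sigma(k)\ne\sigma(k+m)$. We omit the modulus when $m=1$. Thresholds on a parity class are taken modulo $2$.

#### 1) Reformulation

The time $\tau$ to the next delivery satisfies
$$\Pr(\tau>k)=S_\sigma(k)=\prod_{j=1}^k(1-s_{\sigma(j)}).$$
Call $\sigma$ *proper* if $\sum_kkS_\sigma(k)<\infty$. For such a schedule put $T_\sigma=\sum_{k\ge0}S_\sigma(k)$ and
$$y(i,\sigma)=\frac1{T_\sigma}\sum_{k\ge0}S_\sigma(k)\Big(w_i+k,\ c_{\sigma(k+1)},\ D_i(k),\ e_i(P^{k+1}-P^k)\Big).$$
We write $y=(y_A,y_C,y_\Delta,y_F)\in\mathbb R^3\times\mathbb R^M$. By telescoping,
$$y_F(i,\sigma)=\big(\mathbb E[e_iP^\tau]-e_i\big)/T_\sigma.\tag{3}$$

An *MSP of size $J$* consists of pairs $(i_j,\sigma_j)$, $1\le j\le J$, with proper schedules, and weights $t_j>0$ such that
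$$\sum_jt_j=1,\qquad\sum_jt_j\,y_F(i_j,\sigma_j)=0.\tag{4}$$
It operates as follows.

1. Initially, draw $j$ with probability $t_j$, use SP until the value $i_j$ is delivered, and then run $\sigma_j$.
2. At each later delivery, of value $i$ say, draw $j$ among the indices with $i_j=i$, with probability proportional to $t_j/T_{\sigma_j}$, and run $\sigma_j$.

**Lemma 3.** *An MSP is well defined and has $(\bar A,\bar C,\bar\Delta,0)=\sum_jt_j\,y(i_j,\sigma_j)$.*

*Proof.* See Appendix B. ∎

#### 2) Performance Bound

Fix $u=(\beta,\gamma,h)$, where $\beta,\gamma\ge0$ and $h\in\mathbb R^M$ is a column vector, and fix $\rho\in\mathbb R$. Define
$$\begin{aligned}
\mathcal L_u(y)&=y_A+\beta y_C+\gamma y_\Delta+y_Fh,\\
g_i(k)&=w_i+k+\gamma D_i(k)+e_i(P^{k+1}-P^k)h-\rho,\\
\Phi(v)&=\min_a\{\beta c_a+(1-s_a)v\}.
\end{aligned}$$
The function $\Phi$ is concave and nondecreasing. Put
$$v_1=\beta\min\Big\{\frac{c_{\rm SR}}\mu,\frac{c_{\rm SP}}\nu\Big\},\qquad v_2=\beta\max\Big\{\frac{c_{\rm SP}}\nu,\frac{c_{\rm SP}-c_{\rm SR}}{\nu-\mu}\Big\}.$$
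Then $0\le v_1\le v_2$. The minimum in $\Phi$ is attained by NS on $(-\infty,v_1]$, by SR on $(v_1,v_2]$, and by SP on $(v_2,\infty)$.

Since $g_i(k)-k$ is bounded, we can choose $k_0$ such that $g_i(k)>v_2$ for all $i$ and all $k\ge k_0$. For these $k$, set
$$V_i(k)=\sum_{j\ge0}(1-\nu)^j\big(g_i(k+j)+\beta c_{\rm SP}\big).\tag{5}$$
These values exceed $v_2$, so they satisfy
$$V_i(k)=g_i(k)+\Phi(V_i(k+1)).\tag{6}$$
Use (6) to define $V_i(k)$ for $0\le k<k_0$. The result does not depend on $k_0$ and grows linearly in $k$.

The *greedy schedule* $\sigma_i^*$ uses NS, SR or SP at $k$ according to which of the three intervals above contains $V_i(k)$. It eventually uses only SP, so it is proper. Its actions have zero *excess*, where
$$\Gamma_i(k,a)=\beta c_a+(1-s_a)V_i(k)-\Phi(V_i(k))\ge0.$$

**Lemma 4.** *Every proper schedule satisfies*
$$T_\sigma\big(\mathcal L_u(y(i,\sigma))-\rho\big)=V_i(0)+\sum_{k\ge1}S_\sigma(k-1)\,\Gamma_i(k,\sigma(k)).\tag{7}$$
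*The quantity $\min_iV_i(0)$ is strictly decreasing in $\rho$ and has a zero $\rho(u)$. Every policy satisfies*
$$\bar A+\beta\bar C+\gamma\bar\Delta\ge\rho(u).\tag{8}$$

*Proof.* See Appendix C. ∎

The next lemma is the main structural step.

**Lemma 5.** *For any $u$, $\rho$ and $i$ with $V_i(0)\le0$, the schedule $\sigma_i^*$ has the following form.*

*(a) If $M=2$ and $\lambda\ge0$, it is nondecreasing, and so has at most two thresholds.*

*(b) If $M=2$ and $\lambda<0$, it is nondecreasing on one parity class and has at most six thresholds on the other.*

*(c) If all eigenvalues of $P^m$ are real and nonnegative, it has at most $4\cdot3^{m-1}\lceil M/2\rceil$ thresholds modulo $m$ in each residue class.*

*Proof.* See Appendix D. ∎

Part (c) with $m=2$ covers every source with real spectrum, and hence every reversible source.

**Theorem 6 (Exact optimality).** *If $\mathrm{OPT}^\star<\infty$, there is an MSP of size at most $M+2$ with*
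$$\bar A=\mathrm{OPT}^\star,\qquad\bar C\le c_0,\qquad\bar\Delta\le d_0.$$
*If the source satisfies the hypothesis of (a), (b) or (c) in Lemma 5, all its schedules can be chosen to have the form stated there.*

*Proof.* Let $\Sigma$ be the set of schedules of the relevant form, or of all schedules if no hypothesis is imposed. A violation of the form is witnessed by finitely many indices, so $\Sigma$ is compact under pointwise convergence. Let
$$\mathcal K=\operatorname{conv}\{y(i,\sigma):0\le i<M,\ \sigma\in\Sigma\text{ proper}\}+\big(\mathbb R_+^3\times\{0\}\big).$$

*Step 1: $\mathcal K$ is closed.* Take a convergent sequence in $\mathcal K$. By Carathéodory's theorem, each term uses at most $M+4$ pairs $(i,\sigma)$. Pass to a subsequence along which the states are constant and the weights and schedules converge.

The coordinates $y_C,y_\Delta,y_F$ are uniformly bounded, and $y_A\ge0$. Discarding the pairs whose weights tend to zero can therefore only lower the first coordinate of the limit, and leaves the others unchanged.

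For each remaining pair, $y_A$ is bounded by some constant $\alpha$. Jensen's inequality gives
$$\tfrac12T_\sigma(T_\sigma-1)\le\tfrac12\mathbb E[\tau(\tau-1)]=\sum_kkS_\sigma(k)\le\alpha T_\sigma.$$
Hence $T_\sigma\le2\alpha+1$, and $\sum_kkS_\sigma(k)$ is uniformly bounded. It follows that the limit schedule is proper and that $S_\sigma$ converges in $\ell^1$. So $T_\sigma,y_C,y_\Delta,y_F$ converge to their values at the limit schedule, while $y_A$ is lower semicontinuous by Fatou's lemma. The limit point thus lies in $\mathcal K$.

*Step 2: every policy with $\bar A<\infty$ has $p=(\bar A,\bar C,\bar\Delta,0)\in\mathcal K$.* Otherwise some linear functional is strictly smaller at $p$ than its infimum over $\mathcal K$. Its first three coefficients are nonnegative. Since $y_A\ge0$ on $\mathcal K$, we may increase the first coefficient slightly and then scale it to one. This gives $u$ with $\mathcal L_u(p)<\inf_{\mathcal K}\mathcal L_u$.

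Take $\rho=\rho(u)$ and $i$ with $V_i(0)=0$. Lemma 5 gives $y(i,\sigma_i^*)\in\mathcal K$, and (7) gives $\mathcal L_u(y(i,\sigma_i^*))=\rho(u)$. Therefore $\mathcal L_u(p)<\rho(u)$, contradicting (8).

*Step 3: reduction to $M+2$ pairs.* Steps 1 and 2 imply $(\mathrm{OPT}^\star,c_0,d_0,0)\in\mathcal K$. Over the finitely many pairs representing this point, minimize the AoI subject to $t\ge0$, (4) and the two budgets. The entries of each $y_F$ sum to zero, so this linear program has at most $M$ independent equalities and two inequalities. A basic optimal solution has at most $M+2$ positive weights. By Lemma 3 it defines a feasible MSP with $\bar A\le\mathrm{OPT}^\star$. ∎

#### 3) Tightness

**Theorem 7.** *There are instances with $w_i\equiv1$ and $\mathrm{OPT}^\star<\infty$ in which every schedule of every optimal MSP has:*

*(a) at least two thresholds, with $M=2$ and $\lambda=0$;*

*(b) at least six thresholds on the odd indices and two on the even indices, with $M=2$ and $\lambda<0$;*

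*(c) at least $M-\log_2M-2$ thresholds, with $P$ symmetric and positive semidefinite, for any $M=2^d\ge4$;*

*(d) more than $N$ thresholds modulo $m$ in each residue class, for any prescribed $m$ and $N$, with one fixed three-state source.*

*Proof.* See Appendix E. ∎

#### 4) Computation

**Theorem 8.** *Suppose that the eigenvalues of $P$ are real and given. Suppose also that we know $A^\circ\ge1$ and $\eta>0$ such that some policy has $\bar A\le A^\circ$, $\bar C\le c_0-\eta$ and $\bar\Delta\le d_0-\eta$. Let $B\ge2$ bound $A^\circ$, $1/\eta$, $1/\mu$, $1/(\nu-\mu)$, the magnitudes of all model parameters, and the reciprocals of the positive entries of $P$.*

*For $\varepsilon\in(0,1)$, one can compute a feasible MSP with $\bar A\le\mathrm{OPT}^\star+\varepsilon$ that has the size and form in Theorem 6, with $m=2$ in case (c). This takes $\operatorname{poly}(M,\log(B/\varepsilon))$ real arithmetic operations, followed by one linear program with $M+2$ constraints and polynomially many nonnegative variables. For fixed $M$, the total is polynomial in $\log(B/\varepsilon)$.*

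*Proof.* See Appendix F. ∎

Comparisons and square roots count as operations here. We make no claim about bit complexity.

## IV. Numerical Analysis

The default instance of [1, Table I] has $P_{01}=0.35$, $P_{10}=0.75$, $\mu=0.59$, $\nu=0.78$ and $w_0=w_1=1$. The CAE is $-0.25$ for a correct estimate and $1$ otherwise, and $d_0=0.2$. After subtracting the idle cost, $c_{\rm SR}=0.6$, $c_{\rm SP}=1.1$ and $c_0=0.53$. The best SRP uses only NS and SR, and has AoI $0.6/(0.53\cdot0.59)\approx1.919$.

Take $\gamma=0$ and $h=0$, so that $V_i$ does not depend on $i$. Solving $V(0)=0$ and $V(1)=v_1$, with SP used from $k=3$ on, gives $\beta\approx1.582$ and $\rho\approx2.609$. This solution is consistent with (6), because
$$V(1)=v_1\approx1.61<V(2)\approx3.09<v_2\approx4.16<V(3)\approx4.38$$
and $V$ increases afterwards. The following two schedules therefore have zero excess.

| Schedule | Mean cycle length | Cost per cycle | AoI per cycle |
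|---|---|---|---|
| SR, SR, SP, SP, … | 1.6255 | 1.0831 | 2.5273 |
| NS, SR, SP, SP, … | 2.5256 | 1.1782 | 4.7252 |

Choosing the first with probability about $0.420$ after each delivery exhausts the budget and gives $\bar\Delta\approx0.058<d_0$. By (7) and (8),
$$\mathrm{OPT}^\star=\rho-\beta c_0\approx1.770.$$
The optimum uses processing, whereas the best SRP never does.

## V. Conclusions

SRPs have no uniform guarantee for AoI minimization under CAE and cost constraints. Randomizing once per delivery attains every finite optimum. For two-state sources, four schedules suffice, and their worst-case number of thresholds is now known exactly. For larger sources, the spectrum determines whether our threshold bounds apply. The best constants for $M\ge3$, and the case of several sources sharing a channel, are not settled here.

## Appendix A: Proofs of Lemma 1 and Proposition 2

*Lemma 1.* The likelihood of the destination's history depends on the source path only through its values in the delivery slots. The Markov property then gives the conditional law $e_iP^k$.

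Under an SRP, the delivery times are independent of the source. The long-run frequency of $(i,k)$ is thus $\pi_i\psi(1-\psi)^k$. For $M=2$ we have $(P^k)_{ij}=\pi_j+\lambda^k(\mathbf 1_{i=j}-\pi_j)$, so $\sum_i\pi_iD_i(k)=\zeta+\xi\lambda^k$. Summing over $k$ gives (2).

*Proposition 2(a).* Take $P_{ij}=1/2$, $\nu=1$, $w_0=1$ and $w_1=1+L^2$ for an integer $L\ge1$, with budgets that every policy meets. By (2), every SRP has $\bar A\ge1+L^2/2$. Now request a processed sample $L$ slots after receiving $0$, and one slot after receiving $1$. This policy has
$$\bar A=1+\frac{L(L-1)/2+L^2}{L+1}\le1+\frac{3L}2.$$
Let $L\to\infty$.

*Proposition 2(b).* Take $P_{01}=P_{10}=1/4$, $\nu=1$, $c_{\rm SR}=c_{\rm SP}=1$, $\delta_{ij}=\mathbf 1_{i\ne j}$, $c_0=1/2$ and $d_0=1/8$. Using SP in every second slot is feasible. An SRP within the cost budget has $\psi\le1/2$, so
$$\bar\Delta=\frac12-\frac{\psi}{1+\psi}\ge\frac16>d_0.$$
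This formula also holds at $\psi=0$. ∎

## Appendix B: Proof of Lemma 3

Put $z_j=t_j/T_{\sigma_j}$ and $Z_i=\sum_{j:i_j=i}z_j$. Let $Q_j(i)$ be the probability that a cycle with index $j$ ends by delivering $i$. By (3) and (4), $\sum_jz_jQ_j(i)=Z_i$. So no cycle delivers a value with $Z_i=0$, and the policy is well defined.

Successive indices form a finite Markov chain with transition probabilities $Q_j(i_{j'})z_{j'}/Z_{i_{j'}}$. The positive vector $z$ is invariant, so the indices split into closed irreducible classes.

Under constant SP, the delivered values form a chain with matrix
$$Q=\sum_{k\ge1}\nu(1-\nu)^{k-1}P^k\ge\nu P,\tag{9}$$
which is irreducible. The initial phase therefore has finite expected length and finite expected accumulated AoI.

Within a class $\mathcal C$, apply the renewal-reward theorem at returns to a fixed index. Rewards are integrable because the schedules are proper. The three averages are the first three coordinates of
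$$\sum_{j\in\mathcal C}t_j\,y(i_j,\sigma_j)\Big/\sum_{j\in\mathcal C}t_j.$$
The initial draw selects $\mathcal C$ with probability $\sum_{j\in\mathcal C}t_j$. Averaging over the classes proves the lemma. ∎

## Appendix C: Proof of Lemma 4

By (6), every action $a$ satisfies
$$g_i(k)+\beta c_a=V_i(k)-(1-s_a)V_i(k+1)+\Gamma_i(k+1,a).\tag{10}$$
Take $a=\sigma(k+1)$, multiply by $S_\sigma(k)$ and sum over $k\ge0$. The terms in $V_i$ telescope, since $kS_\sigma(k)\to0$. This is (7).

By (5), (6) and the monotonicity of $\Phi$, each $V_i(0)$ is continuous in $\rho$ and decreases at rate at least one. Hence $\rho(u)$ exists and is unique.

Set $\rho=\rho(u)$, so that $V_j(0)\ge0$ for all $j$. When $(\hat X(n),K(n))=(i,k)$, define $U_n=V_i(k)+e_iP^kh$. Condition on the history and on the next action $a$. By Lemma 1, the conditional mean of $U_{n+1}$ is
$$e_iP^{k+1}h+(1-s_a)V_i(k+1)+s_a\sum_j(P^{k+1})_{ij}V_j(0).$$
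The last term is nonnegative, so (10) gives
$$\mathbb E\big[A(n+1)+\beta C(n+1)+\gamma\Delta(n)\big]\ge\rho+\mathbb E[U_n]-\mathbb E[U_{n+1}].$$

If $\bar A=\infty$, then (8) is trivial. Otherwise $\mathbb E[K(N)]$, and hence $\mathbb E|U_N|$, is bounded along a subsequence. Sum over $n<N$, divide by $N$ and pass to that subsequence. Since $\beta,\gamma\ge0$ and the limit superior is subadditive, (8) follows. ∎

## Appendix D: Proof of Lemma 5

We drop the subscript $i$ from $g$ and $V$. Note that $g(k)=k+\text{const}+e_iP^kb$ for some vector $b$. A *block* of a subset of a residue class is a maximal run of consecutive members of that class.

*Step 1: a comparison principle.* Iterating (6) $m$ times gives $V(k)=F_k(V(k+m))$, with $F_k$ nondecreasing. Fix a level $v$ and a residue class modulo $m$ in $\{0,1,\dots\}$. Within this class define
$$I(v)=\{k:V(k)\le v\},\qquad J(v)=\{k:F_k(v)\le v\}.$$
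Both sets are finite. Monotonicity of $F_k$ gives two implications:

- If $k\in I(v)$ and $k+m\notin I(v)$, then $k\in J(v)$.
- If $k\in J(v)$ and $k+m\in I(v)$, then $k\in I(v)$.

By the first, the last element of each block of $I(v)$ lies in a block of $J(v)$. By the second, all earlier elements of that block of $J(v)$ lie in $I(v)$. So no two blocks of $I(v)$ end in the same block of $J(v)$.

Consequently, *$I(v)$ has no more blocks than $J(v)$, and $I(v)$ is an initial segment whenever $J(v)$ is.* Every threshold of the greedy schedule is a boundary of a block of $I(v_1)$ or $I(v_2)$, and each block has at most two boundaries.

*Step 2: counting sign changes.* Let $\operatorname{sc}(x)$ count the sign changes of a sequence, ignoring zeros, and let $(Ex)(t)=x(t+1)$. For $\theta\ge0$,
$$\operatorname{sc}(x)\le\operatorname{sc}((E-\theta)x)+1.\tag{11}$$
For $\theta=0$, only the first term is lost. For $\theta>0$, the sequence $(E-\theta)x$ has the signs of the increments of $x(t)/\theta^t$. Between two terms of opposite sign there is an increment with the sign of the later term, which proves (11).

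Suppose $P^m$ has eigenvalues $1,\theta_2,\dots,\theta_M\ge0$, and consider
$$f(t)=\alpha t+\alpha'+e_iP^{q+mt}b',\qquad\alpha>0.\tag{12}$$
By the Cayley–Hamilton theorem, $\prod_{l=2}^M(E-\theta_l)$ maps $(E-1)f$ to a constant sequence. Thus $\operatorname{sc}((E-1)f)\le M-1$.

Since $f\to\infty$, having $N$ blocks in $\{f\le0\}$ forces at least $2N-2$ sign changes in $(E-1)f$. Hence $N\le\lceil M/2\rceil$.

*Step 3: parts (c) and (a).* Expand the $m-1$ outer minima in $F_k(v)$, using $1-s_a\ge0$. On the class $k=q+mt$, this writes $F_k(v)-v$ as a minimum of $3^{m-1}$ sequences of the form (12). So $J(v)$ has at most $3^{m-1}\lceil M/2\rceil$ blocks, and Step 1 gives (c).

In case (a), take $m=1$. Each of $I(v_1)$ and $I(v_2)$ has at most one block. Both contain $0$, since $V(0)\le0\le v_1$. They are therefore initial segments, and the schedule is nondecreasing.

*Step 4: part (b).* Take $m=2$ and $r=-\lambda\in(0,1]$. Now $g(k)=k+\text{const}+b\lambda^k$ for a scalar $b$. Call a parity class on which $b\lambda^k\ge0$ *high*, and the other class *low*.

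Fix $v=v_\ell$ with $\ell\in\{1,2\}$. Put $\tilde g=g+\Phi(v)-v$ and $\Psi(x)=\Phi(v+x)-\Phi(v)$. Then
$$F_k(v)-v=\tilde g(k)+\Psi(\tilde g(k+1)).\tag{13}$$
For $\theta\in[0,1]$, let
$$G_\theta(k)=\tilde g(k)+\theta\tilde g(k+1)=(1+\theta)k+\text{const}\pm(1-\theta r)|b|r^k,$$
with the plus sign on the high class. This function is convex on the high class and increasing on the low class.

Expression (13) is a minimum of functions $G_\theta+\text{const}$. On the low class it is increasing, so $J(v)$ is an initial segment. By Step 1, the schedule is nondecreasing there.

On the high class, we claim that $J(v_\ell)$ has at most $\ell$ blocks. This gives at most $2(1+2)=6$ thresholds.

Let $k^*$ be the first high index with $\tilde g(k^*+1)>0$. For high $k>k^*$, we have $\tilde g(k+1)>0$ and $\tilde g(k)>\tilde g(k-1)>0$. So $k\notin J(v)$.

For high $k<k^*$, only the restriction of $\Psi$ to $(-\infty,0]$ enters (13). That restriction is a minimum of at most $\ell$ affine functions. One of them is $\theta x$, where $\theta$ is the left derivative of $\Psi$ at $0$. By convexity, the part of $J(v)$ below $k^*$ is a union of at most $\ell$ runs, one of which is
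$$J_\theta=\{k<k^*\text{ high}:G_\theta(k)\le0\}.$$

It remains to show that if $k^*\in J(v)$, then $J_\theta\cup\{k^*\}$ is a single run. In that case (13) gives $\tilde g(k^*)\le0$. Let $k=k^*-2$. If $k<0$ or $G_\theta(k)\le0$, we are done. Otherwise, with $z=|b|r^k$,
$$0<G_\theta(k)-(1+\theta)\tilde g(k+2)=z(1+r)(1-r-\theta r)-2-\theta.$$
Thus $(1+\theta)r<1$ and $z(1-r^2)>2$. It follows that
$$G_\theta(k-2)-G_\theta(k)=z(1-r^2)\frac{1-\theta r}{r^2}-2(1+\theta)>\frac2r-2(1+\theta)>0,$$
where $G_\theta$ is extended to negative indices by its formula. By convexity, $G_\theta$ is positive at all high indices up to $k$. So $J_\theta$ is empty, and the claim holds. ∎

## Appendix E: Proof of Theorem 7

*A common construction.* In each example, $P$ is doubly stochastic and $D_i(k)=D(k)$ does not depend on $i$. Take $u=(1,1,0)$, so that $g(k)=k+1+D(k)-\rho$. Define
$$W^0(k)=\min_{n\ge1}\sum_{j=0}^{n-1}g(k+j).$$
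We will choose $\rho$ so that $W^0(0)<0$. Fix $H>0$, and let $W$ solve
$$W(k)=g(k)+\min\big\{W(k+1),\ (1-\mu)W(k+1),\ (1-\nu)W(k+1)+(\nu-\mu)H\big\},$$
with $W(k)=\sum_{j\ge0}(1-\nu)^j\big(g(k+j)+(\nu-\mu)H\big)$ once $g$ stays above $H$.

As $\mu<\nu<1$ tend to $1$, this tail tends to $g(k)$, and the recursion tends to $W(k)=g(k)+\min\{W(k+1),0\}$. Hence $W\to W^0$ pointwise. Choose $\mu$ and $\nu$ so that $W(0)<0$ and the finitely many strict comparisons with $0$ and $H$ used below also hold for $W$.

Set $c_{\rm SR}=-\mu W(0)$ and $c_{\rm SP}=-\nu W(0)+(\nu-\mu)H$. Substitution in (5) and (6) gives
$$v_1=-W(0),\qquad v_2=v_1+H,\qquad V_i=W+v_1.$$
In particular $V_i(0)=0$. Equal weights on the pairs $(i,\sigma^*)$ satisfy (4), because $P$ is doubly stochastic. Let $c_0$ and $d_0$ be the cost and CAE of this MSP. By (7), its AoI is $\rho-c_0-d_0$.

Every optimal MSP therefore has $\bar A+\bar C+\bar\Delta\le\rho$. Since $\nu<1$, all $S_\sigma(k)$ are positive, so (7) forces all its excesses to vanish. Each of its schedules must use NS where $W<0$, SR where $0<W<H$, and SP where $W>H$.

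*(a)* Take $P_{ij}=1/2$, $\delta=0$, $g(k)=k-3/2$ and $H=1$. At $k=0,1,2,3$, the values of $W^0$ are $-2,-\frac12,\frac12,\frac32$.

*(b)* Take $P_{01}=P_{10}=0.995$, $\delta_{ij}=4\cdot10^5\,\mathbf 1_{i\ne j}$ and $H=560$. Choose $\rho$ so that
$$g(k)=k-340-2\cdot10^5(-0.99)^k.$$
For odd $k$ we have $g(k)>0$, and
$$G(k):=g(k)+g(k+1)=2k-679+2000(0.99)^k.$$
This convex function is at least $-21$, exceeds $150$ for $k\le121$, and is positive for $k\le181$ and for $k\ge285$.

Its negative values at odd indices therefore total at least $-51\cdot21=-1071$, while $G(103)+G(105)+\dots+G(121)>1500$. So $W^0(k)=\min\{g(k),G(k)\}$ for odd $k\le101$ and for odd $k\ge285$. Also $W^0(229)\le G(229)<0$. The resulting values, to within $1$, are as follows.

| $k$ | 1 | 101 | 229 | 401 | 645 | 757 | 1001 |
|---|---|---|---|---|---|---|---|
| $W^0(k)$ | 1303 | 248 | negative | 159 | 611 | 516 | 670 |
| Action | SP | SR | NS | SR | SP | SR | SP |

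On the even class, $W^0(0)$ and $W^0(2)$ are negative, $W^0(800)=g(800)\approx396$, and $W^0(1000)=g(1000)\approx651$. This forces NS, SR and SP in turn.

*(c)* Identify the states with $\mathbb Z_2^d$. For $S\subseteq\{1,\dots,d\}$, let $\chi_S(x)=(-1)^{\sum_{l\in S}x_l}$. Set $\lambda_S=0$ for singletons, and take distinct small positive $\lambda_S$ for the $n=M-d-1$ larger sets. Define
$$P_{xy}=\frac1M\Big(1+\sum_{S\ne\emptyset}\lambda_S\chi_S(x+y)\Big),\qquad\delta_{xy}=\sum_{S\ne\emptyset}b_S\big(\chi_S(x+y)-1\big).$$
The matrix $P$ is symmetric, stochastic and entrywise positive, with eigenvalues $1$ and $\lambda_S$. Choose $\rho$ so that $g(k)=k+\sum_{S\ne\emptyset}b_S\lambda_S^k$, with $0^0=1$.

By Vandermonde interpolation, choose the $b_S$ with $|S|\ge2$ so that $g(k)=(-3)^{n-k}$ for $1\le k\le n$. The sequence $g(k)-k$, $k\ge1$, obeys an order-$n$ recurrence with fixed initial values, whose coefficients tend to zero with the $\lambda_S$. For small enough eigenvalues, $|g(k)-k|<1$ for all $k>n$, so $g$ is positive there.

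Since $3^{n-k}>\sum_{j=k+1}^n3^{n-j}$, the sign of $W^0(k)$ is that of $g(k)$ for $1\le k\le n$. These signs alternate, which forces $n-1$ thresholds. Finally, make the singleton coefficients sufficiently negative. This ensures $\delta_{xy}\ge0$ and $g(0)<0$, without changing $g(k)$ for $k\ge1$.

*(d)* On $\mathbb Z_3$, take
$$P_{xy}=\tfrac13+\tfrac16\cos\!\big(1+2\pi(x-y)/3\big),\qquad\delta_{xy}=\tfrac32\Theta\,\mathbf 1_{x\ne y},$$
with $\Theta>0$. The eigenvalues are $1$ and $e^{\pm\mathrm i}/4$. We may choose $\rho$ so that $g(k)=k-\Theta4^{-k}\cos k$, and then $W^0(0)<0$.

If $\cos k\le-\frac12$, then $W^0(k)\ge\Theta4^{-k}(\frac12-\frac13)>0$. If $\cos k\ge\frac12$ and $\Theta>2k4^k$, then $W^0(k)<0$. Since $m/(2\pi)$ is irrational, each residue class contains infinitely many indices satisfying each cosine inequality. A large enough $\Theta$ forces more than $N$ thresholds in every class. ∎

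## Appendix F: Proof of Theorem 8

Here "polynomial" means polynomial in $M$ and $\log(B/\varepsilon)$.

*Step 1: computing a greedy schedule.* Suppose that $u$ and $\rho$ have magnitude at most $2^{\rm poly}$. Then $\log k_0$ can be taken polynomial, and (5) has a closed form.

We work backwards from $n=k_0$. Given $V(n)$ and $V(n+1)$, repeat their two greedy actions periodically backwards. Let $\tilde V$ solve (6) with these actions in place of the minimum. Then $\tilde V=V$ down to and including the largest $k<n$ at which $\tilde V(k)$ calls for a different action. If there is such a $k\ge1$, it is a threshold modulo $2$, and we restart from $n=k$. The proof of Lemma 5(c) does not use $V_i(0)\le0$, so there are $O(M)$ restarts.

Any value $\tilde V(k)$ is a matrix geometric sum with affine weights. Repeated doubling evaluates it with $O(\log k_0)$ matrix products.

To locate the next restart, we need the signs of $x(t)=\tilde V(q+2t)-v_\ell$ for $q\in\{0,1\}$ and $\ell\in\{1,2\}$. Let $\omega$ be the product of the two failure probabilities. The sequence $x-\omega Ex$ has the form (12). So $x$ is annihilated by at most $M+2$ known factors $E-\theta$ with $\theta\ge0$. These have $\theta=1,1,\theta_2,\dots,\theta_M$, together with $1/\omega$ if $\omega>0$.

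Undo these factors one at a time. On an interval where $(E-\theta)x'$ has one weak sign, $x'(t)/\theta^t$ is monotone, so binary search finds the exact signs of $x'$. For $\theta=0$, a shift and one evaluation suffice. By (11), the intervals can be merged into $O(M)$ intervals of one weak sign at each stage.

We thus obtain $\sigma_i^*$ and $V_i(0)$ in polynomially many operations. Doubling on each periodic stretch also gives $y(i,\sigma_i^*)$.

By (7), $\rho(u)=\min_{i,\sigma}\mathcal L_u(y(i,\sigma))$. This has magnitude at most $2^{\rm poly}$: constant SP bounds it above, while $y_A\ge0$ and the boundedness of the other coordinates bound it below. Bisection therefore finds $\rho\in[\rho(u),\rho(u)+\varepsilon/4]$ and $i$ with $V_i(0)\le0$. The schedule $\sigma_i^*$ has the required form, and $y=y(i,\sigma_i^*)$ satisfies
$$\mathcal L_u(y)\le\rho(u)+\varepsilon/4.\tag{14}$$

*Step 2: tightening the budgets.* Put
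$$\eta'=\frac{\varepsilon\eta}{2A^\circ},\quad c'=c_0-\eta',\quad d'=d_0-\eta',\quad\Lambda=\frac{A^\circ+1}{\eta'},$$
and let $\ell_y(u)=\mathcal L_u(y)-\beta c'-\gamma d'$. Apply (8) to an optimal policy and to the strictly feasible policy, and average with weight $\varepsilon/(2A^\circ)$ on the latter. Together with (14), this shows that the vector $y$ returned at $u$ satisfies
$$\ell_y(u)\le\mathrm{OPT}^\star+3\varepsilon/4.\tag{15}$$

*Step 3: bounding the multipliers.* Start a list $\mathcal Y$ with the $M$ vectors of the constant SP schedule, and let $\varphi=\min_{y\in\mathcal Y}\ell_y$. Whatever is later added to the list, $\varphi(0)\ge0$, and $\varphi$ is unchanged when a constant is added to all entries of $h$.

Suppose $\beta,\gamma\in[0,\Lambda]$, $\max_ih_i=0$ and $\varphi(u)\ge0$. By (3) and (9), the initial vectors give $h_i\le(Qh)_i+R_1$, where $R_1$ is an explicit polynomial in $B$ and $\Lambda$. If $P_{ij}>0$, then $Q_{ij}\ge B^{-2}$, so $|h_j|\le B^2(|h_i|+R_1)$. Irreducibility gives $|h_j|\le R:=R_1(2B^2)^M$ for all $j$.

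Thus the maximum of $\varphi$ over $[0,\Lambda]^2\times\mathbb R^M$ is attained in the box $\mathcal B=[0,\Lambda]^2\times[-R,0]^M$.

*Step 4: generating the list.* Run the central-cut ellipsoid method, starting from a ball containing $\mathcal B$. In dimension $d$, each step encloses the retained half in an ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times the previous one [17].

At a center outside $\mathcal B$, cut with a violated box inequality. At a center $u\in\mathcal B$, add the vector $y$ from Step 1 to $\mathcal Y$, and retain $\{u':\ell_y(u')\ge\ell_y(u)\}$. If $\ell_y$ is constant, stop, since (15) then gives (16) below. For the final list, every discarded point of $\mathcal B$ has $\varphi\le\mathrm{OPT}^\star+3\varepsilon/4$.

Each $\ell_y$ varies over $\mathcal B$ by at most a common bound $\Omega=2^{\rm poly}\ge1$. Contract $\mathcal B$ by the factor $\varepsilon/(4\Omega)$ about a maximizer of $\varphi$. After polynomially many steps, the ellipsoid has smaller volume than this copy, so the copy contains a discarded point. Hence
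$$\max\varphi\le\mathrm{OPT}^\star+\varepsilon.\tag{16}$$

*Step 5: recovering the policy.* By linear programming duality and Step 3, (16) yields weights on $\mathcal Y$ that satisfy (4) and whose average $\bar y$ obeys
$$\bar y_A+\Lambda(\bar y_C-c')^++\Lambda(\bar y_\Delta-d')^+\le\mathrm{OPT}^\star+\varepsilon\le A^\circ+1.$$
Each positive part is at most $\eta'$, so $\bar y_C\le c_0$ and $\bar y_\Delta\le d_0$.

Now solve the linear program from the proof of Theorem 6 over $\mathcal Y$. Its value is at most $\mathrm{OPT}^\star+\varepsilon$, and a basic optimal solution gives the required MSP. For fixed $M$, enumerating its bases takes polynomially many operations. ∎
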